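\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\sbb}{\mathbf{s}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\fs}{f_\sigma}
\newcommand{\Fs}{F_\sigma}
\newtheorem{theorem}{Theorem}

\title{A short proof of the smoothed $\ell^0$ convergence theorem
based on the direction of the error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Smoothed $\ell^0$ (SL0) method rests on a theorem of Mohimani,
Babaie-Zadeh and Jutten: as the smoothing vanishes, the solutions of a
linear system that maximize a smoothed count of zeros tend to the
sparsest solution. Earlier proofs bound the size of the error through an
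inequality for nearly sparse null vectors. Here the theorem is proved, at
full strength and in one paragraph, by looking at the direction of the
error. The proof has no lemmas and no matrix estimates, and its only tool
is the compactness of the unit sphere. The same argument covers inexact
maximization, low-rank matrices and noisy data.
\end{abstract}

\begin{IEEEkeywords}
Sparse decomposition, compressed sensing, Smoothed $\ell^0$ (SL0),
Unique Representation Property (URP).
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{tomic} decomposition~\cite{CDS} and compressed
sensing~\cite{Dono} both ask for the sparsest solution of a system
$\Ab\sbb=\xb$ with $n$ equations and $m>n$ unknowns. If any $n$ columns of
$\Ab$ are independent, a solution with at most $n/2$ nonzero entries is the
unique sparsest one~\cite{GR,DE}. To look for it, the SL0 method of
Mohimani, Babaie-Zadeh and Jutten~\cite{MBJ} replaces the number of zeros
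of $\sbb$ by an approximation $\Fs(\sbb)$, and maximizes $\Fs$ over the
solutions for decreasing values of $\sigma$. Their main
theorem~\cite[Theorem~1]{MBJ} says that the global maximizers converge to
the sparsest solution as $\sigma\to0$.

The proof in~\cite{MBJ} goes through three lemmas. The principal one uses
left inverses of the submatrices of $\Ab$ to bound the norm of a null
vector that has few large entries. Later analyses keep a bound of this kind
and derive it from a null space constant~\cite{MBGJ}, from singular values
of submatrices~\cite{BJM}, or, for rank minimization, from the spherical
section property~\cite{SRF}. Another line of work uses limit arguments to
show that cluster points of smoothed solutions solve the unsmoothed
problem~\cite[Theorem~2.6]{Zhao}, \cite[Theorem~1]{LeThi}. This settles
convergence on compact feasible sets. In the present problem, however, the
feasible set is unbounded and $\Fs$ is bounded, so one would still have to
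show that the maximizers do not escape to infinity.

The proof given here needs neither the norm bound nor a separate
boundedness step. It applies the support count of the classical uniqueness
proof~\cite{GR,DE} to a limit of \emph{normalized} errors. Normalizing a
sequence and passing to a limit direction is a standard device of
asymptotic analysis~\cite{AT}, and that theory has been used for
$\ell^0$ problems to show that minimizers exist~\cite{Niko}. What we add is
the observation that this one step replaces all the estimates in the proof
of the SL0 theorem. We are not aware of an earlier proof along these lines.

Section~\ref{sec:basic} fixes the notation and explains the idea.
Section~\ref{sec:analysis} gives the proof, compares it with the earlier
ones, and then treats noise.

\section{Basic Principles of the Proof}\label{sec:basic}

\subsection{The Setting}

Let $\Ab\in\Rr^{n\times m}$ with $m>n$, and let
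$\Sm\triangleq\{\sbb\,|\,\Ab\sbb=\xb\}$. We write $\|\sbb\|$ for the
Euclidean norm of $\sbb$ and $\|\sbb\|_0$ for its number of nonzero
entries. The matrix $\Ab$ has the Unique Representation Property
(URP)~\cite{GR} if each of its $n\times n$ submatrices is invertible. A
null vector is a linear relation among the columns, so the URP says
exactly that
\begin{equation}\label{eq:urp}
  \Ab\ub=\mathbf{0},\ \ub\neq\mathbf{0}
  \quad\Longrightarrow\quad \|\ub\|_0\ge n+1 .
\end{equation}
Given functions $\fs:\Rr\to\Rr$, $\sigma>0$, put
\begin{equation*}
  \Fs(\sbb)\triangleq\sum_{i=1}^m \fs(s_i).
\end{equation*}
The usual example is the Gaussian family $\fs(s)=\exp(-s^2/2\sigma^2)$.

\subsection{The Main Idea}

Start at a solution with $k\le n/2$ nonzero entries, and move along any
line in $\Sm$. By~(\ref{eq:urp}), at least $2k+1$ entries change, so at
least $k+1$ zeros are destroyed. For small $\sigma$, the value of $\Fs$ is
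then at most about $m-k-1$, whereas it was at least $m-k$ at the start.
This is so however far one moves. The only difficulty is that the direction
leading to the maximizer depends on $\sigma$. But directions form a compact
set, and so they converge along a subsequence.

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Convergence Analysis}

The following is Theorem~1 of~\cite{MBJ}, with its hypotheses unchanged.

\medskip
\begin{theorem}\label{th:main}
Suppose that the functions $\fs$ have these properties:
\begin{enumerate}
\item $\fs(s)\to0$ as $\sigma\to0$, for every $s\ne0$;
\item $\fs(0)=1$ for every $\sigma$;
\item $0\le\fs(s)\le1$ for every $\sigma$ and $s$;
\item given $\nu,\alpha>0$, there is $\sigma_0>0$ such that $\fs(s)<\nu$
      whenever $|s|>\alpha$ and $\sigma<\sigma_0$.
\end{enumerate}
Let $\Ab$ have the URP, let $\sbb^0\in\Sm$ have $\|\sbb^0\|_0=k\le n/2$,
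and let $\sbb^\sigma$ be a maximizer of $\Fs$ on $\Sm$. Then
\begin{equation*}
  \lim_{\sigma\to0}\sbb^\sigma=\sbb^0 .
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Otherwise, there are $\beta>0$ and a sequence $\sigma\to0$ along which the
null vectors $\hb^\sigma\triangleq\sbb^\sigma-\sbb^0$ satisfy
$\|\hb^\sigma\|\ge\beta$. Pass to a subsequence along which
$\hb^\sigma/\|\hb^\sigma\|$ converges. Its limit $\ub$ is a unit null
vector of $\Ab$, so it has at least $2k+1$ nonzero entries
by~(\ref{eq:urp}). Hence at least $k+1$ indices $i$ have $u_i\neq0$ and
$s^0_i=0$. For each of them, eventually
$|s^\sigma_i|=|h^\sigma_i|>\beta|u_i|/2$, and so $\fs(s^\sigma_i)\to0$ by
condition~4. The other terms of $\Fs(\sbb^\sigma)$ are at most $1$, while
$\Fs(\sbb^0)$ has $m-k$ terms equal to $1$ and none negative. Therefore
\begin{equation}\label{eq:chain}
  m-k\;\le\;\Fs(\sbb^0)\;\le\;\Fs(\sbb^\sigma)\;\le\;m-(k+1)+o(1),
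\end{equation}
which is a contradiction.
\end{IEEEproof}

\medskip
This is the whole proof. The rest of the paper consists of comments and
by-products.

\medskip
\textbf{Remark 1.} Condition~1 was not used (it follows from condition~4).
The functions $\fs$ need not be continuous, even or monotone in $|s|$, and
the maximizers need not be unique.

\medskip
\textbf{Remark 2.} Exact maximization is not needed either. There are in
fact at least $n+1-k$ indices with $u_i\ne0$ and $s^0_i=0$, so the last
bound in~(\ref{eq:chain}) improves to $m-(n+1-k)+o(1)$. Thus
$\sbb^\sigma\to\sbb^0$ for any points $\sbb^\sigma\in\Sm$ with
\begin{equation*}
  \liminf_{\sigma\to0}\Fs(\sbb^\sigma)>m-(n-k)-1 .
\end{equation*}
This contains the form of the theorem with the hypothesis
$\Fs(\sbb^\sigma)\ge m-(n-k)$, given in~\cite[Section~IV-A, Remark~3]{MBJ}
and~\cite[Theorem~1]{MBGJ}. It also applies when the supremum of $\Fs$ on
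$\Sm$ is not attained.

\medskip
\textbf{Remark 3.} The proof carries over to matrices. Let
$\tau_1\ge\dots\ge\tau_p$ denote the singular values, put
$\Fs(\Xb)=\sum_i\fs(\tau_i(\Xb))$, and let $\Xb^\sigma$ maximize $\Fs$
subject to $\mathcal{A}(\Xb)=\mathcal{A}(\Xb^0)$. Assume that $\Xb^0$ has
rank $k$, and that every nonzero matrix in the null space of the linear map
$\mathcal{A}$ has rank above $2k$. If convergence fails, the limit
direction $\mathbf{U}$ has $\tau_{2k+1}(\mathbf{U})>0$. Weyl's inequality
$\tau_{i+j-1}(\mathbf{Y}+\mathbf{Z})\le\tau_i(\mathbf{Y})+\tau_j(\mathbf{Z})$
and the continuity of singular values then give, eventually,
\begin{equation*}
  \tau_{k+1}(\Xb^\sigma)\ge\tau_{2k+1}(\Xb^\sigma-\Xb^0)
  >\beta\,\tau_{2k+1}(\mathbf{U})/2 .
\end{equation*}
So the first $k+1$ terms of $\Fs(\Xb^\sigma)$ tend to zero, and we reach
the contradiction~(\ref{eq:chain}) with $p$ in place of $m$. This recovers
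\cite[Theorem~4]{SRF}, whose spherical section hypothesis implies the rank
condition above~\cite[Lemma~1]{SRF}.

\subsection{Relation to earlier proofs}

The proof in~\cite{MBJ} has the following steps:
\begin{enumerate}
\item[(a)] A null vector with at most $n$ entries larger than $\alpha$ in
magnitude has norm at most $C_{\Ab}\alpha$. To show this, the vector is
split into large and small parts, the columns belonging to the large part
are inverted, and the worst submatrix is taken.
\item[(b)] If $\fs<1/m$ outside $[-\alpha,\alpha]$, a large value of $\Fs$
limits the number of entries larger than $\alpha$, so that (a) applies to
the error.
\item[(c)] A maximizer has a large value of $\Fs$, by comparison with
$\sbb^0$.
\item[(d)] The threshold $\alpha$ is matched to the desired accuracy, and
$\sigma_0$ is matched to $\alpha$.
\end{enumerate}
The spline analysis in~\cite[Lemma~2]{MBGJ} and the matrix analysis
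in~\cite[Section~IV]{SRF} have their own versions of (a) and (b), and
\cite{BJM} sharpens (a).

Our proof keeps the comparison (c), which gives the first two inequalities
of~(\ref{eq:chain}). Step (a), which holds most of the work, is neither
proved nor invoked. The URP is applied to one vector $\ub$, whose entries
are simply zero or nonzero, so no quantitative form of it is required. For
the same reason, (b) and (d) reduce to the fact that a finite sum of terms
tending to zero tends to zero. Unlike the cluster point arguments
of~\cite{Zhao,LeThi}, the proof never takes a limit of the maximizers
themselves, and it treats bounded and unbounded errors alike.

The earlier route does give something that ours does not, namely explicit
constants such as the one in~\cite[Corollary~2]{MBJ}. These are not part of
Theorem~\ref{th:main}. The order of the error can still be obtained from
the direction argument, as we show next.

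\subsection{The noisy case}

We now consider families obtained by scaling one function, as the Gaussian
family is, and vectors that need not solve the system exactly.

\medskip
\begin{theorem}\label{th:noisy}
Let $\fs(s)=f(s/\sigma)$, where $0\le f\le1$, $f(0)=1$, and $f(s)\to0$ as
$|s|\to\infty$. Let $\Ab$ have the URP and let $k\le n/2$. There is a
constant $C=C(\Ab,f,k)$ such that
\begin{equation*}
  \|\sbb-\sbb^0\|\le C\big(\sigma+\|\Ab(\sbb-\sbb^0)\|\big)
\end{equation*}
for all $\sigma>0$ and all $\sbb,\sbb^0\in\Rr^m$ with $\|\sbb^0\|_0\le k$
and
\begin{equation}\label{eq:level}
  \Fs(\sbb)\ge m-(n-k)-\tfrac12 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Otherwise, there is a sequence of such triples $(\sigma,\sbb,\sbb^0)$ along
which $\hb\triangleq\sbb-\sbb^0$ is nonzero and
$(\sigma+\|\Ab\hb\|)/\|\hb\|\to0$. Along a subsequence, $\hb/\|\hb\|$ tends
to a unit vector $\ub$, and $\Ab\ub=\mathbf{0}$. By~(\ref{eq:urp}), at
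least $n+1$ indices have $u_i\neq0$. For each of them,
$|h_i|/\sigma\to\infty$, and so $\fs(h_i)\to0$. For every triple, at least
$n+1-k$ of these indices have $s_i=h_i$. Hence
$\Fs(\sbb)\le m-(n+1-k)+o(1)$, which contradicts~(\ref{eq:level}).
\end{IEEEproof}

\medskip
\textbf{Remark 1.} Without noise, a maximizer has $\Fs(\sbb^\sigma)\ge m-k$
and so satisfies~(\ref{eq:level}). Thus $\|\sbb^\sigma-\sbb^0\|\le C\sigma$,
which is the order found for the Gaussian family
in~\cite[Corollary~2]{MBJ}.

\medskip
\textbf{Remark 2.} Let $\xb=\Ab\sbb^0+\nb$ with $\|\nb\|\le\epsilon$ and
$\epsilon>0$, and suppose also that $f$ is continuous at $0$. Choose
$\delta>0$ with $f\ge1-1/(2m)$ on $[-\delta,\delta]$. Put
$\Ab^\dagger\triangleq\Ab^T(\Ab\Ab^T)^{-1}$ and
$\sigma=\|\Ab^\dagger\|\epsilon/\delta$, using the operator norm. The
vector $\sbb^0+\Ab^\dagger\nb$ lies in $\Sm$ and has at least $m-k$ entries
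of magnitude at most $\delta\sigma$, so its $\Fs$ value is at least
$m-k-\frac12$. Any maximizer $\sbb^\sigma$ of $\Fs$ on $\Sm$ therefore
satisfies~(\ref{eq:level}), and
\begin{equation*}
  \|\sbb^\sigma-\sbb^0\|\le C\big(1+\|\Ab^\dagger\|/\delta\big)\,\epsilon .
\end{equation*}
Compared with~\cite[Theorem~3]{MBJ}, this allows $k=n/2$ and needs no
derivative of $f$. On the other hand, it is limited to scaled families and
its constant is not explicit.

\section{Conclusions}

The SL0 convergence theorem follows from the support count that proves
uniqueness of the sparsest solution, once that count is applied to a limit
direction of the error. No estimate involving the submatrices of $\Ab$ is
needed. The same reasoning handles approximate maximizers and low-rank
matrices, and for scaled families it bounds the error linearly in the
smoothing parameter and the noise. Like the theorem of~\cite{MBJ}, these
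results concern points where $\Fs$ is large. Whether the SL0 iterations
reach such points is a separate question, which is studied under stronger
assumptions in~\cite{MBGJ}.

\end{document}
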